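# An $n^{3/4}$ Law for Covert Communication over MIMO AWGN Channels with a Null Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covert communication over known, static multiple-input multiple-output (MIMO) additive white Gaussian noise (AWGN) channels. We assume that the null space of the warden's channel reaches the legitimate receiver, so that the covert capacity $C_0$ is positive. Every codeword obeys a power constraint, the Kullback–Leibler (KL) divergence at the warden is at most $\delta>0$, and the average error probability is at most $\epsilon\in(0,1)$. We show that keeping the signal inside the null space is almost never optimal. For almost every such channel and all but finitely many power budgets, the maximum number of covert nats at blocklength $n$ is

$$nC_0+A\sqrt{\theta}\,n^{3/4}-\sqrt{\tfrac12Vn\log n}+B\theta\sqrt n+o(\sqrt n).$$

Here $A>0$, $V$ and $B$ are explicit channel constants, and $\theta$ depends only on $(\epsilon,\delta)$. The $n^{3/4}$ term comes from deliberately leaking a weak coherent copy of the signal to the warden. No secret key is needed. Requiring strong secrecy without a key changes only the $\sqrt n$ term, by an amount that we determine. For the exceptional channels, the second-order term is $\Theta(n^{2/3})$ or $O(\sqrt n)$, and we give the exact condition for each case.

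## I. Introduction

Encryption hides what a radio says, but not the fact that it is transmitting. In covert communication, Alice must deliver a message to Bob while a warden, Willie, remains unable to tell her transmission from noise. Over a single-antenna AWGN channel, she can send only $O(\sqrt n)$ nats in $n$ channel uses [2]–[4].

Multiple antennas can remove this limit. Building on [5], Bendary, Abdelaziz and Koksal [1] showed that the covert capacity is positive when Alice can reach Bob through the null space of Willie's channel. Their power allocation water-fills over the null directions and puts independent low-power streams on the directions that Willie can hear. Their scaling constant $L$, which measures the covert information in units of $\sqrt n$, is infinite in this regime.

Later refinements concern the regime of zero covert capacity. Tahmasbi and Bloch [6] studied second-order asymptotics for binary-input discrete channels. Wang and Bloch [7] found the square-root-law constant of MIMO AWGN channels under variational distance. Liu, Wang and Zhou [8] recently found the next term, of order $n^{1/4}$, under KL divergence and maximal error probability. Both [7] and [8] assume that Willie's channel has a trivial null space. Without that assumption, to our knowledge, only the first-order term was known.

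In this paper, we ask what the covertness budget is worth once a null space exists. Null steering achieves $C_0$ and spends none of the budget. Independent low-power streams turn the budget into $O(\sqrt n)$ additional nats. We show that it is typically worth $\Theta(n^{3/4})$ nats.

The reason is that Willie tolerates a received power of order $n^{-1/2}$, which is an amplitude of order $n^{-1/4}$. If this weak component is a copy of the null-space signal, the two add in amplitude at Bob. His rate then rises by order $n^{-1/4}$ per channel use.

For known channels, a KL constraint and a fixed average error probability, our contributions are as follows.

- We classify all channels with a useful null space. The second-order term is $\Theta(n^{3/4})$, $\Theta(n^{2/3})$ or $O(\sqrt n)$. The first case holds for almost every channel in which Alice has more antennas than Willie.
- In the first two cases, we determine the maximum number of covert nats up to $o(\sqrt n)$. The converse allows an unlimited secret key, and the matching code uses none.
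- In the first case, we determine the cost of strong secrecy without a key, up to $o(\sqrt n)$. If Willie has one antenna, this cost is $\theta\sqrt n$, whatever the channel gains.

Several ingredients come from earlier work. Our covariance problem is a variant of capacity under an interference constraint [9], [10]. For unit-rank channels it is the problem solved in [9], and its square-root behavior is visible in that solution. Staying silent with probability close to $\epsilon$, and the resulting $\sqrt{n\log n}$ term, appear in [11] for long-term power constraints. Quadratic detectors are used in the converse of [7]. We also use the coding bounds of [12], the resolvability argument of [13], the wiretap converse method of [14], and correlated noises as in [15].

*Organization:* Section II gives the model and the problems. Section III treats covert communication, and Section IV adds information secrecy (IS). Section V gives a numerical example, and Section VI concludes. The proofs are in the appendices.

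*Notations:* Logarithms are natural and $[x]^+=\max(x,0)$. For a matrix $G$, $G^\dagger$ is the conjugate transpose and $G^+$ is the pseudoinverse. We write $\langle G,G'\rangle=\operatorname{Re}\operatorname{tr}(G^\dagger G')$. The Frobenius norm is $\|G\|$, and $\|G\|_p$ is the $\ell_p$ norm of the singular values. The density of a matrix with $n$ independent $\mathcal{CN}(0,S)$ columns is $\varphi_S$. The standard normal distribution function is $\Phi$, and $\mathcal D$ is the KL divergence. Implied constants may depend on the channels, the power budget and the fixed constraint levels. The letter $c$ denotes a positive constant of this kind.

## II. System Model

Alice, Bob and Willie have $N_a$, $N_b$ and $N_w$ antennas. Alice sends $X\in\mathbb C^{N_a\times n}$, and the receivers observe

$$Y_b=H_bX+Z_b,\qquad Y_w=H_wX+Z_w .$$

Each noise matrix has independent $\mathcal{CN}(0,1)$ entries. Other noise variances can be absorbed into the channel matrices, which are fixed and known to all parties. **Throughout, $H_w\ne0$, and $H_b$ does not vanish on $\mathcal N=\ker H_w$.** We fix $P>0$, $\epsilon\in(0,1)$ and $\delta,\delta_s>0$.

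**Definition 1.** In an $(M,n,\epsilon,\delta)$-code, the message $\mathsf M$ is uniform on $\{1,\dots,M\}$. The encoder may use private randomness and a key of any size shared only with Bob, both independent of $\mathsf M$. Its output always satisfies $\|X\|^2\le nP$. Bob's estimate $\hat{\mathsf M}$ and Willie's observation satisfy

$$\mathbb P[\hat{\mathsf M}\ne\mathsf M]\le\epsilon,\qquad \mathcal D(\mathbb P_{Y_w}\|\mathbb P_{Z_w})\le\delta .$$

The largest possible $M$ is denoted by $M^*(n)$.

The key models the secret codebook of [1], and $\delta$ corresponds to $2\delta_{kl}^2$ there.

**Definition 2.** $M_S^*(n)$ is the largest $M$ among $(M,n,\epsilon,\delta)$-codes that use no key and satisfy the strong secrecy constraint $I(\mathsf M;Y_w)\le\delta_s$.

For a covariance matrix $Q$, put

$$S(Q)=I+H_bQH_b^\dagger,\qquad R_b(Q)=\log\det S(Q),\qquad \Sigma(Q)=H_wQH_w^\dagger .$$

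Let $\mathcal Q=\{Q\succeq0:\operatorname{tr}Q\le P\}$, and define

$$\mathcal Q_s=\{Q\in\mathcal Q:\|\Sigma(Q)\|\le s\},\qquad C(s)=\max_{Q\in\mathcal Q_s}R_b(Q).$$

The function $C$ is concave, nondecreasing and bounded.

The value $C_0=C(0)$ is given by water-filling on $\mathcal N$. Choose an orthonormal basis $e_1,\dots,e_{N_0}$ of $\mathcal N$ such that the vectors $H_be_i$ are orthogonal, with squared norms $\lambda_1\ge\dots\ge\lambda_{N_0}$. Let $q_i=[1/\mu-1/\lambda_i]^+$, where $\mu>0$ is fixed by $\sum_iq_i=P$. Then the optimal covariance, the capacity and the dispersion are

$$Q_0=\sum_iq_ie_ie_i^\dagger,\qquad C_0=\sum_{\lambda_i>\mu}\log\frac{\lambda_i}{\mu},\qquad V=\sum_{\lambda_i>\mu}\Big(1-\frac{\mu^2}{\lambda_i^2}\Big).$$

**Definition 3.** The direction $e_i$ is *active* if $\lambda_i>\mu$, *critical* if $\lambda_i=\mu$, and *coupled* if $H_b^\dagger H_be_i\notin\mathcal N$. The channel is of

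- *Type I* if some active direction is coupled;
- *Type II* if no active direction is coupled but some critical direction is;
- *Type III* otherwise.

**Remark 1.** For fixed $H_w$, almost every $H_b$ is of Type I at every $P$. Indeed, $e_1$ is always active. If it is not coupled, it is an eigenvector of $H_b^\dagger H_b$ with a positive eigenvalue. When $H_b$ has i.i.d. $\mathcal{CN}(0,1)$ entries, the positive eigenvalues are almost surely simple. By unitary invariance, their eigenvectors almost surely lie outside the proper subspace $\mathcal N$. Also, a given channel has critical directions for only finitely many $P$.

The constraints $(\epsilon,\delta)$ enter our results through one number. For $r\in(0,1)$, $\vartheta>0$ and a standard normal variable $\mathsf Z$, let

$$f_{r,\vartheta}(t)=\log\big(1-r+re^{\vartheta t-\vartheta^2/2}\big),\qquad \psi_{r,\vartheta}(a)=\mathbb E f_{r,\vartheta}(a+\mathsf Z),$$

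$$d(r,\vartheta)=(1-r)\psi_{r,\vartheta}(0)+r\psi_{r,\vartheta}(\vartheta).$$

Thus $d(r,\vartheta)$ is the KL divergence of the mixture $(1-r)N(0,1)+rN(\vartheta,1)$ from $N(0,1)$. It is continuously differentiable, with $\partial_\vartheta d=r\psi'_{r,\vartheta}(\vartheta)>0$, and it increases from $0$ to $\infty$ with $\vartheta$.

**Definition 4.** $\theta$ is the unique solution of $d(1-\epsilon,\theta)=\delta$. As $\epsilon\downarrow0$, it tends to $\sqrt{2\delta}$.

**Problem 1.** Determine the growth of $\log M^*(n)-nC_0$.

**Problem 2.** Determine the loss caused by removing the key, and the further loss caused by requiring IS.

## III. Covert Communication Beyond the Null Space

The first theorem reduces the coding problem to the function $C$.

**Theorem 1.** *Let $\alpha=1/2$ for Type I channels and $\alpha=2/3$ for Type II channels. For both types,*

$$\log M^*(n)=nC\Big(\frac{\theta}{\sqrt n}\Big)-\sqrt{(1-\alpha)Vn\log n}+o(\sqrt n).$$

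*For Type III channels, $\log M^*(n)=nC_0+O(\sqrt n)$. All of these statements remain true if the encoder must be deterministic and use no key.*

*Proof:* See Appendix C. In the converse, the Lagrange multiplier of the covariance problem selects a quadratic detector for Willie. The mean of his statistic then bounds Bob's success probability, codeword by codeword. The matching code is silent with probability slightly below $\epsilon$. Otherwise it sends a codeword whose empirical covariance is exactly a maximizer of the covariance problem. ∎

To evaluate $C$, let $T_0=Q_0^{1/2}$, $S_0=S(Q_0)$, and

$$\Gamma=H_b^\dagger S_0^{-1}H_b,\qquad K=(H_w^+)^\dagger\,\Gamma\,T_0,\qquad A=2\|K\|_{4/3}.$$

Appendix A shows that $K\neq0$ exactly for Type I channels. In that case, take a singular value decomposition $K=\sum_j\sigma_ju_jv_j^\dagger$ with all $\sigma_j>0$, and set

$$W=\|K\|_{4/3}^{-1/3}\sum_j\sigma_j^{1/3}u_jv_j^\dagger .$$

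Then $\|W\|_4=1$ and $2\langle K,W\rangle=A$. By Hölder's inequality and the strict convexity of $\|\cdot\|_4$, the matrix $W$ is the unique maximizer of $\langle K,\cdot\rangle$ on the unit ball of that norm. For $G\in\mathbb C^{N_a\times N_a}$, put

$$\beta(G)=\operatorname{tr}\big(G^\dagger(\Gamma-\mu I)G\big)-\tfrac12\operatorname{tr}\big[\big(\Gamma(GT_0+T_0G^\dagger)\big)^2\big],$$

$$B=\sup\{\beta(G):H_wG=W,\ \langle T_0,G\rangle=0\}.\tag{1}$$

This is a concave quadratic maximization over an affine space. When $B$ is finite, it is found by solving a linear system.

**Theorem 2.** *As $s\downarrow0$, the following hold.*

1. *For Type I channels, $C(s)=C_0+A\sqrt s+O(s^{2/3})$ with $A>0$. If there is no critical direction, then $B$ is finite and $C(s)=C_0+A\sqrt s+Bs+o(s)$.*
2. *For Type II channels, $C(s)-C_0=\Theta(s^{2/3})$.*
3. *For Type III channels, $C(s)-C_0=O(s)$.*

*Proof:* See Appendix A. We perturb a square root of $Q_0$. Willie's constraint becomes a $\|\cdot\|_4$ ball for the perturbation, which produces the dual norm $\|\cdot\|_{4/3}$. ∎

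Combining the two theorems gives the main expansion.

**Corollary 1.** *For a Type I channel without critical directions,*

$$\log M^*(n)=nC_0+A\sqrt\theta\,n^{3/4}-\sqrt{\tfrac12Vn\log n}+B\theta\sqrt n+o(\sqrt n).$$

*For every Type I channel,*

$$\lim_{\epsilon\downarrow0}\lim_{n\to\infty}\frac{\log M^*(n)-nC_0}{n^{3/4}}=2(2\delta)^{1/4}\|K\|_{4/3}.$$

**Remark 2.** Independent streams on fixed beams cannot attain $C(s)$ for Types I and II when $s$ is small. Suppose that $Q=\sum_ip_ib_ib_i^\dagger\in\mathcal Q_s$, where $p_i\ge0$ and the finitely many vectors $b_i$ do not depend on $s$. Then $p_i=O(s)$ whenever $b_i\notin\mathcal N$, and so $R_b(Q)\le C_0+O(s)$. This applies to covariances that are diagonal in a generalized singular value basis. The allocation in [1, Appendix B] is therefore not optimal for these channels at large $n$. The value of the covert capacity is unaffected.

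**Remark 3.** All three types can occur for one pair of matrices. Take

$$H_b=\begin{pmatrix}\sqrt2&0&0\\0&1&1\end{pmatrix},\qquad H_w=\begin{pmatrix}0&0&1\end{pmatrix}.$$

Here $\lambda_1=2$, $\lambda_2=1$, and only $e_2$ is coupled. Hence $\log M^*(n)-nC_0$ is $O(\sqrt n)$ for $P<1/2$, $\Theta(n^{2/3})$ for $P=1/2$, and $\Theta(n^{3/4})$ for $P>1/2$.

### A. Expansions for Specific MIMO AWGN Channels

*1) Unit-rank channels.* Let $H_b^\dagger H_b=(\rho_b/P)\,u_bu_b^\dagger$ and $H_w^\dagger H_w=(\rho_w/P)\,u_wu_w^\dagger$, where $u_b,u_w$ are unit transmit signatures. Put $\chi=|u_b^\dagger u_w|$. For the line-of-sight arrays of [1], $\chi$ is the beam pattern aimed at Bob and evaluated in Willie's direction.

**Corollary 2.** *If $0<\chi<1$ and $\varsigma=1+\rho_b(1-\chi^2)$, then Corollary 1 holds with*

$$C_0=\log\varsigma,\quad V=1-\varsigma^{-2},\quad A=\frac{2\rho_b\chi\sqrt{1-\chi^2}}{\varsigma\sqrt{\rho_w}},\quad B=\frac{\rho_b(2\chi^2-1)}{\varsigma\rho_w}-\frac{A^2}{2}.$$

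*Proof:* After adjusting phases, $u_b=\sqrt{1-\chi^2}\,e_1+\chi u_w$. So $e_1$ is coupled, and all other $\lambda_i$ vanish. Apply the triangle inequality to $\|Q^{1/2}u_b\|$; equality is attained by a rank-one $Q$. For $x=s/\rho_w\le\chi^2$, this gives

$$C(s)=\log\Big(1+\rho_b\big(\sqrt{(1-\chi^2)(1-x)}+\chi\sqrt x\big)^2\Big).$$

Now expand in $\sqrt s$. ∎

*2) Known null space, unknown gains.* Suppose that Alice must be covert against every matrix $H$ with $H^\dagger H\preceq H_w^\dagger H_w$. Each such $H$ is a contraction times $H_w$, so its output can be simulated from $Y_w$. By data processing, Theorem 1 holds unchanged for this compound channel. The same is true of Theorem 3 below.

## IV. Covert Communication with Information Secrecy

By Theorem 1, removing the key costs only $o(\sqrt n)$ nats for Types I and II. However, the signal leaked to Willie is a copy of the one that carries the message. The next theorem gives the cost of protecting that message.

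**Theorem 3.** *For every Type I channel,*

$$\log M_S^*(n)=\log M^*(n)-\Upsilon\theta\sqrt n+o(\sqrt n),\qquad \Upsilon=\|W\|^2=\frac{\sum_j\sigma_j^{2/3}}{\big(\sum_j\sigma_j^{4/3}\big)^{1/2}}.$$

*Proof:* See Appendix D. The code spends as many nats on dummy messages as Willie receives energy. In the converse, we correlate the two noises, so that near the optimal covariance Willie's output is almost a degraded version of Bob's. ∎

Secrecy thus leaves the first three terms of the expansion intact. We have $1\le\Upsilon\le\sqrt{\operatorname{rank}K}$. If either receiver has one antenna, or only one direction is active, then $\Upsilon=1$ and the cost does not depend on the channel.

**Remark 4.** For Type I channels, the other two secrecy notions of [1] are settled as well. Weak secrecy costs $o(\sqrt n)$, because the code for Theorem 1 has $I(\mathsf M;Y_w)\le\max\|H_wX\|^2=O(\sqrt n)$. Effective secrecy requires $I(\mathsf M;Y_w)+\mathcal D(\mathbb P_{Y_w}\|\mathbb P_{Z_w})\le\delta_s$. It gives the expansion of Theorem 3 with $\delta$ replaced by $\min(\delta,\delta_s)$ throughout. The converse is immediate, and achievability follows from (17).

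## V. Numerical Illustration

Take a unit-rank channel with $\rho_b=\rho_w=2$ and $\chi^2=1/2$. Then $C_0=\log2$, $A=1/\sqrt2$, $V=3/4$, $B=-1/4$ and $\Upsilon=1$. Let $\theta=1$, which corresponds to $\delta\approx1/2$ for small $\epsilon$. The table lists the terms of the expansion in nats. They are not finite-blocklength bounds.

| $n$ | $nC_0$ | $n^{3/4}$ term | $\sqrt{n\log n}$ term | $\sqrt n$ term | Cost of IS |
|---|---|---|---|---|---|
| $10^4$ | $6.93\times10^3$ | $707$ | $-186$ | $-25$ | $100$ |
| $10^6$ | $6.93\times10^5$ | $2.24\times10^4$ | $-2.28\times10^3$ | $-250$ | $10^3$ |
| $10^8$ | $6.93\times10^7$ | $7.07\times10^5$ | $-2.63\times10^4$ | $-2500$ | $10^4$ |

In each row, the gain from coherent leakage exceeds the three losses combined.

## VI. Conclusion

For almost every known MIMO AWGN channel with a useful null space, null steering achieves the covert capacity but falls $\Theta(n^{3/4})$ nats short of the optimum. Coherent leakage closes this gap without a key, and strong secrecy costs only an explicit multiple of $\sqrt n$. We have not determined the $\sqrt n$ coefficient for Type III channels, or the exact cost of secrecy for Types II and III. Other covertness metrics, and null spaces that are known only approximately, are left for future work.

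## Appendix A: The Covariance Problem and Proof of Theorem 2

Let $\Pi$ be the orthogonal projection onto $\mathcal N$, and let $\Pi^\perp=I-\Pi=H_w^+H_w$. Since $S_0H_be_i=(1+q_i\lambda_i)H_be_i$, we have

$$\Gamma e_i=\frac{H_b^\dagger H_be_i}{1+q_i\lambda_i},\qquad \Pi\Gamma e_i=\min(\lambda_i,\mu)\,e_i .$$

So $e_i$ is coupled exactly when $\Pi^\perp\Gamma e_i\ne0$. Moreover,

$$(\Gamma-\mu I)T_0=\Pi^\perp\Gamma T_0=H_w^\dagger K .$$

The range of $K$ lies in that of $H_w$. Hence $K\ne0$ exactly for Type I channels.

**1) An exact identity.** Put

$$\mathcal B(Q)=\operatorname{tr}\big(S_0^{-1}S(Q)-I\big)-\log\det\big(S_0^{-1}S(Q)\big).$$

On the compact set $\mathcal Q$, Taylor's theorem gives

$$\mathcal B(Q)\ge c\|S(Q)-S_0\|^2,\qquad \mathcal B(Q)=\tfrac12\operatorname{tr}\big[(\Gamma(Q-Q_0))^2\big]+O(\|Q-Q_0\|^3).\tag{2}$$

Since $\operatorname{tr}(\Gamma Q_0)=\mu P$,

$$R_b(Q)-C_0=\operatorname{tr}\big((\Gamma-\mu I)Q\big)-\mu(P-\operatorname{tr}Q)-\mathcal B(Q).\tag{3}$$

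Write $Q=TT^\dagger$ with $T=T_0+E$ square. Because $H_wT_0=0$, we have $\|\Sigma(Q)\|=\|H_wE\|_4^2$ and

$$\operatorname{tr}\big((\Gamma-\mu I)Q\big)=2\langle K,H_wE\rangle+\operatorname{tr}\big(E^\dagger(\Gamma-\mu I)E\big).\tag{4}$$

For $Q\in\mathcal Q_s$, it follows that $2\langle K,H_wE\rangle\le A\sqrt s$ and $\|\Pi^\perp E\|=O(\sqrt s)$.

**2) Upper bounds.** Let $Q\in\mathcal Q_s$. Use an orthonormal basis that extends $e_1,\dots,e_{N_0}$, and define

$$\Delta=\sum_{i\le N_0}[\mu-\lambda_i]^+Q_{ii}+\mu(P-\operatorname{tr}Q)+\mathcal B(Q)\ \ge0 .$$

Splitting $E=\Pi E+\Pi^\perp E$ in (4) gives

$$R_b(Q)-C_0=2\langle K,H_wE\rangle-\Delta+2\langle \Pi^\perp E,\Pi^\perp\Gamma\Pi E\rangle+O(s).\tag{5}$$

Let $k$ be the number of active directions, and let $Q_{[k]}$ be the leading $k\times k$ block of $Q$. After multiplying $T$ on the right by a unitary matrix, we may assume that its first $k$ rows are $(Q_{[k]}^{1/2},0)$. Then

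$$\|E\|^2=\big\|Q_{[k]}^{1/2}-(Q_0)_{[k]}^{1/2}\big\|^2+\sum_{k<i\le N_0}Q_{ii}+O(s).$$

The first term is $O(\|(Q-Q_0)_{[k]}\|^2)$, because $(Q_0)_{[k]}\succ0$. Since $Q=\Pi Q\Pi+O(\sqrt s)$, for $i,j\le N_0$ we have

$$(H_be_i)^\dagger\big(S(Q)-S_0\big)H_be_j=\lambda_i\lambda_j(Q-Q_0)_{ij}+O(\sqrt s).$$

By (2), $(Q-Q_0)_{ij}=O(\sqrt{\Delta+s})$ whenever $\lambda_i,\lambda_j\ge\mu$. Also, $Q_{ii}=O(\Delta)$ whenever $\lambda_i<\mu$. As $\Delta$ is bounded, we obtain

$$\|E\|^4=O(\Delta+s)\ \text{ always},\qquad \|E\|^2=O(\Delta+s)\ \text{ without critical directions}.\tag{6}$$

The cross term in (5) is $O(\sqrt s\,\|E\|)$. Young's inequality and (6) therefore give

$$R_b(Q)-C_0\le2\langle K,H_wE\rangle-\Delta/2+O(s^{2/3}).\tag{7}$$

Without critical directions, the remainder in (7) is $O(s)$.

For Type III channels, $K=0$, and the cross term involves only those rows of $\Pi E$ that have $\lambda_i<\mu$. It is then $O(\sqrt{s\Delta})$, and (5) proves part 3.

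**3) Type II.** The upper bound is (7) with $K=0$. For the lower bound, let $e_i$ be critical and coupled. Choose $u\perp\mathcal N$ with $\|H_wu\|=1$ and $u^\dagger\Gamma e_i>0$. For a constant $\eta>0$, put

$$v=\eta s^{1/6}e_i+\sqrt s\,u,\qquad Q=(1-\|v\|^2/P)\,Q_0+vv^\dagger\in\mathcal Q_s .$$

By (2) and (3),

$$R_b(Q)-C_0\ge\big(2\eta\,u^\dagger\Gamma e_i-O(\eta^4)-o(1)\big)s^{2/3}.$$

Taking $\eta$ small proves part 2.

**4) Type I.** The feasible set in (1) contains $H_w^+W$. For any feasible $G$, take

$$T=\frac{T_0+\sqrt s\,G}{\sqrt{1+s\|G\|^2/P}} .$$

Then $TT^\dagger\in\mathcal Q_s$, and its trace is $P$. By (2)–(4),

$$C(s)\ge C_0+A\sqrt s+\beta(G)s-O(s^{3/2}).\tag{8}$$

Together with (7), this proves the first claim of part 1. It also yields the following stability property.

**Lemma 1.** *For a Type I channel, let $Q\in\mathcal Q_s$ satisfy $R_b(Q)\ge C(s)-O(s)$. Then the square root chosen in step 2 satisfies $T\to T_0$ and $H_wT/\sqrt s\to W$ as $s\downarrow0$.*

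*Proof:* By (7) and (8), $\Delta=O(s^{2/3})$ and $2\langle K,H_wE\rangle/\sqrt s\to A$. The first fact and (6) give $E\to0$. The matrices $H_wE/\sqrt s$ lie in the compact unit ball of $\|\cdot\|_4$. On that ball $W$ is the only maximizer of $\langle K,\cdot\rangle$, so they converge to $W$. ∎

Now suppose that there is no critical direction, and let $Q$ attain $C(s)$. Then $\Delta=O(s)$, so $G_s=E/\sqrt s$ is bounded by (6). Every limit point $G$ satisfies $H_wG=W$, by Lemma 1. It also satisfies $\langle T_0,G\rangle=0$, because $P-\operatorname{tr}Q=O(s)$. By (2)–(4),

$$C(s)\le C_0+A\sqrt s+\beta(G_s)s+O(s^{3/2}).$$

Comparing this with (8) shows that $B$ is finite and completes the proof of Theorem 2. ∎

The converses need a bound that holds on all of $\mathcal Q$.

**Lemma 2.** *Consider a channel of Type I or II. Let $\ell=\ell_s$ be real linear functionals with $\max_{\mathcal Q_{Ls}}|\ell_s|=O(s)$ for each fixed $L$. Let $Q_*$ maximize $F=R_b-\ell$ on $\mathcal Q_s$. For small $s$, the matrix $\Lambda=\Sigma(Q_*)/s$ has $\|\Lambda\|=1$, and $\|S(Q_*)-S_0\|=O(s^{1/4})$. Moreover, there is a positive $\nu=\Theta(s^{\alpha-1})$ such that, for all $Q\in\mathcal Q$,*

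$$F(Q)\le F(Q_*)+\nu\big(\langle\Lambda,\Sigma(Q)\rangle-s\big)-c\|S(Q)-S(Q_*)\|^2 .\tag{9}$$

*Proof:* Slater's condition holds. Hence there is $\nu\ge0$ such that $Q_*$ maximizes $F(Q)-\nu\|\Sigma(Q)\|$ on $\mathcal Q$, and $\nu(\|\Sigma(Q_*)\|-s)=0$. For each fixed $L\ge0$, this implies

$$C(Ls)\le C(s)+\nu(L-1)s+O(s).$$

Theorem 2 gives $C(s)-C_0=\Theta(s^\alpha)$. Taking $L=0$, and then $L$ large, shows that $\nu=\Theta(s^{\alpha-1})$. In particular $\nu>0$, so $\|\Sigma(Q_*)\|=s$.

The norm is differentiable at $\Sigma(Q_*)$, with gradient $\Lambda$. The first-order optimality condition is therefore

$$\langle\nabla F(Q_*),Q-Q_*\rangle\le\nu\big(\langle\Lambda,\Sigma(Q)\rangle-s\big).$$

The strong concavity of $\log\det$ on $S(\mathcal Q)$ now gives (9). Finally, $R_b(Q_*)\ge C_0-O(s)$, so (7) gives $\Delta=O(\sqrt s)$. The bound on $S(Q_*)-S_0$ follows from (2). ∎

## Appendix B: Two Normal Approximations

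We use two forms of the Berry–Esseen theorem [16, Ch. 3]. Let $U_0$ be the standardized sum of $n$ i.i.d. variables with standardized third absolute moment $m_3$. Its distribution function differs from $\Phi$ by at most $O(m_3/\sqrt n)$. Also, $|\mathbb Ef(U_0)-\mathbb Ef(\mathsf Z)|=O(m_3/\sqrt n)$ for every 1-Lipschitz $f$. Both implied constants are absolute.

For an admissible input $X$, write $Q_X=XX^\dagger/n\in\mathcal Q$ and $S_X=S(Q_X)$. Put $V(S)=\operatorname{tr}(I-S^{-2})$, so that $V(S_0)=V$. Define

$$\imath_S=\log\frac{\varphi_I(Z_b)}{\varphi_S(Y_b)} .$$

**Lemma 3.** *Let $S\succeq I$ and $\|S-S_X\|\le1/n$. Given $X$, the variable $\imath_S$ is distributed as a sum of $n$ i.i.d. terms with uniformly bounded third absolute moments. Its mean is $nR_b(Q_X)+O(1)$, and its variance is $nV(S_X)+O(1)$.*

*Proof:* Use an eigenbasis of $S$, with eigenvalues $s_i$. Row $i$ of $H_bX$ has squared norm $n\omega_i$, where $|1+\omega_i-s_i|\le1/n$. The noise rows are independent and unitarily invariant. We may therefore replace row $i$ by $\sqrt{\omega_i}\,(1,\dots,1)$ without changing the law of $\imath_S$. Each column then contributes

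$$\sum_i\Big(\log s_i+\frac{|\sqrt{\omega_i}+z_i|^2}{s_i}-|z_i|^2\Big),$$

with independent $z_i\sim\mathcal{CN}(0,1)$. The $i$th term has mean $\log s_i+O(1/n)$. Its variance is $2\omega_i/s_i^2+(1-1/s_i)^2=1-s_i^{-2}+O(1/n)$. ∎

For $\Lambda\succeq0$ with $\|\Lambda\|=1$, define Willie's statistic and its conditional mean by

$$U=\frac{\operatorname{tr}(Y_w^\dagger\Lambda Y_w)-n\operatorname{tr}\Lambda}{\sqrt n},\qquad a(X)=\sqrt n\,\langle\Lambda,\Sigma(Q_X)\rangle\ge0 .$$

**Lemma 4.** *Write $f=f_{r,\vartheta}$, $\psi=\psi_{r,\vartheta}$ and $a=a(X)$. Uniformly in $X$, $\Lambda$, $r$ and bounded $\vartheta$,*

$$\psi(a)-O(n^{-1/2})\le\mathbb E[f(U)\mid X]\le\psi(a)+O\big((1+a)n^{-1/2}\big).$$

*If $X=0$, then $\mathbb Ee^{f(U)}=1+O(n^{-1/2})$.*

*Proof:* We have $U=U_0+a+U_1$. Here $U_0$ is the statistic evaluated on $Z_w$ alone, and $U_1=2\langle\Lambda H_wX,Z_w\rangle/\sqrt n$. Since $\Lambda^2\preceq\Lambda$, we have $\mathbb EU_1^2\le2a/\sqrt n$. The symmetry $Z_w\mapsto-Z_w$ gives $\mathbb E[f'(U_0+a)U_1]=0$. As $0\le f''\le\vartheta^2/4$,

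$$0\le\mathbb Ef(U)-\mathbb Ef(U_0+a)\le\frac{\vartheta^2a}{4\sqrt n}.$$

The variable $U_0$ is a standardized i.i.d. sum with bounded $m_3$, and $f$ is $\vartheta$-Lipschitz. Thus $\mathbb Ef(U_0+a)=\psi(a)+O(n^{-1/2})$. The last claim follows from

$$\log\mathbb Ee^{\vartheta U_0}=-n\log\det\Big(I-\frac{\vartheta\Lambda}{\sqrt n}\Big)-\vartheta\sqrt n\operatorname{tr}\Lambda=\frac{\vartheta^2}2+O(n^{-1/2}).\qquad∎$$

We also use the following bound, valid for densities $p,q$ and $\gamma>0$:

$$\mathbb P_p\big[\log(p/q)>\gamma\big]\le\big(\mathcal D(p\|q)+1\big)/\gamma .\tag{10}$$

It follows from Markov's inequality, since the negative part of $\log(p/q)$ has mean at most one under $p$.

## Appendix C: Proof of Theorem 1

Put $\gamma=n^{2/5}$ and $s=\theta/\sqrt n$. For Types I and II, also put

$$\tau=\sqrt{(1-\alpha)\log n},\qquad \kappa=e^{-\tau^2/2}=n^{-(1-\alpha)/2}\ge n^{-1/4}.$$

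### Converse

Here $\ell=0$. We keep $\ell$ in the notation because Appendix D reuses the argument with another functional satisfying the hypothesis of Lemma 2.

**1) Decoding error analysis.** Let $\mathcal S_n\subset S(\mathcal Q)$ be a $1/n$-net whose size is polynomial in $n$. Let $S[X]$ be a point of the net nearest to $S_X$.

If $Y_b$ were drawn from $\varphi_S$ independently of everything else, Bob would be correct with probability at most $1/M$, with or without a key. Changing measure separately for each $S\in\mathcal S_n$ gives

$$\mathbb P\big[\hat{\mathsf M}=\mathsf M,\ \imath_{S[X]}<\log M-\gamma\big]\le|\mathcal S_n|e^{-\gamma}.$$

In particular,

$$1-\epsilon\le\mathbb P\big[\imath_{S[X]}-n\ell(Q_X)\ge\log M-4\gamma\big]+o(n^{-1/4}).\tag{11}$$

**2) KL constraint analysis.** Take $(r,\vartheta)=(1-\epsilon,\theta)$. Apply the Donsker–Varadhan inequality $\mathcal D(p\|q)\ge\mathbb E_pf-\log\mathbb E_qe^f$ to the function $f(U)$. By Lemma 4,

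$$\delta\ge\mathbb E\psi(a(X))-O(n^{-1/2}).$$

Define $g(a)=(\psi(a)-\psi(0))/(\psi(\theta)-\psi(0))$. Since $\delta=\epsilon\psi(0)+(1-\epsilon)\psi(\theta)$, we obtain

$$\mathbb Eg(a(X))\le1-\epsilon+O(n^{-1/2}).\tag{12}$$

The function $g$ is convex and strictly increasing, with $g(0)=0$ and $g(\theta)=1$. Hence, for $a\ge0$,

$$g(a)\ge\big[1+g'(\theta)(a-\theta)\big]^+,\qquad g'(\theta)>0.\tag{13}$$

**3) Types I and II.** Take $F$, $Q_*$, $\Lambda$ and $\nu$ from Lemma 2, so that $\nu=\Theta(1/\kappa)$. Fix $\eta>0$ and put

$$b_n=nF(Q_*)-(\tau-3\eta)\sqrt{nV},\qquad h(X)=\mathbb P\big[\imath_{S[X]}-n\ell(Q_X)\ge b_n\mid X\big].$$

We claim that there is $c_1>0$, depending on $\eta$, such that for large $n$ and all admissible $X$,

$$h(X)\le(1-c_1\kappa)\,g(a(X))+O(n^{-1/2}).\tag{14}$$

Write $a=a(X)$ and $t=\tau-3\eta+\nu(a-\theta)/\sqrt V$. Then (9) becomes

$$nF(Q_X)-b_n\le t\sqrt{nV}-cn\|S_X-S(Q_*)\|^2 .\tag{15}$$

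We consider three cases.

*Case (a): $t\ge\tau-2\eta$.* Then $a-\theta\ge\eta\sqrt V/\nu$. By (13), $g(a)\ge1+2c_1\kappa$ for a suitable $c_1>0$. Thus $(1-c_1\kappa)g(a)\ge1\ge h(X)$.

*Case (b): $nF(Q_X)-b_n\le-n^{3/4}$.* Lemma 3 and Chebyshev's inequality give $h(X)=O(n^{-1/2})$.

*Case (c): neither (a) nor (b) holds.* By (15) and Lemma 2, $\|S_X-S_0\|=O(n^{-1/8})$. Hence $V(S_X)=V+O(n^{-1/8})$. Lemma 3, (15) and the Berry–Esseen theorem give

$$h(X)\le\Phi\big(t(1+O(n^{-1/8}))\big)+O(n^{-1/2}).$$

If $t<-\log n$, this is $O(n^{-1/2})$. Otherwise $-\log n\le t<\tau-2\eta$, and

$$h(X)\le\Phi(\tau-\eta)+O(n^{-1/2}),\qquad (1-c_1\kappa)g(a)\ge1-O(\kappa\log n),$$

where the second bound uses (13). The tail $1-\Phi(\tau-\eta)$ is of order $\kappa e^{\eta\tau}/\tau$, which dominates $\kappa\log n$. This proves (14).

Suppose that $\log M-4\gamma\ge b_n$ for infinitely many $n$. Along those $n$, (11), (12) and (14) give

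$$1-\epsilon\le(1-c_1\kappa)(1-\epsilon)+o(\kappa),$$

which is impossible. Since $\eta$ was arbitrary,

$$\log M\le nF(Q_*)-\tau\sqrt{nV}+o(\sqrt n).\tag{16}$$

For $\ell=0$ we have $F(Q_*)=C(s)$, which is the required bound.

**4) Type III.** Theorem 2 and the boundedness of $C$ give $R_b(Q)\le C_0+O(\operatorname{tr}\Sigma(Q))$ on all of $\mathcal Q$. Take $\Lambda=I/\sqrt{N_w}$, and choose $a_0$ with $g(a_0)=3$. By (12), $\mathbb P[a(X)>a_0]\le(1-\epsilon)/2$ for large $n$.

When $a(X)\le a_0$, the conditional mean of $\imath_{S[X]}$ is at most $nC_0+O(\sqrt n)$, and its conditional variance is $O(n)$. Chebyshev's inequality and (11) then force $\log M\le nC_0+O(\sqrt n)$.

### Achievability

Consider first Types I and II. We build a keyless code that also provides secrecy, and then derive a deterministic code from it.

**1) Parameters.** Put

$$\zeta=\kappa/\tau,\qquad r=1-\epsilon+\zeta,\qquad \theta_n=\theta-c_2\zeta .$$

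Since $\partial_\vartheta d>0$, a large enough constant $c_2$ gives $d(r,\theta_n)\le\delta-\zeta$ for large $n$.

Let $s'=\theta_n/\sqrt n$, and let $Q=TT^\dagger$ attain $C(s')$. Write $S=S(Q)$ and $\Sigma=\Sigma(Q)$. By Lemma 2, $\|\Sigma\|=s'$ and $V(S)=V+O(n^{-1/8})$. By concavity,

$$n\big(C(s)-C(s')\big)\le n\,\frac{s-s'}{s}\big(C(s)-C_0\big)=O(\sqrt n/\tau).$$

Set $\mathcal E=n\operatorname{tr}\Sigma=O(\sqrt n)$ and $M'=\lceil e^{\mathcal E+\gamma}\rceil$. Let $M$ be the largest integer with

$$\log(MM')\le nC(s')-\tau\sqrt{nV(S)}-2\gamma .$$

Then $\log(MM')=nC(s)-\tau\sqrt{nV}+o(\sqrt n)$.

**2) Codebook generation.** Let $\Xi'\in\mathbb C^{N_a\times n}$ have i.i.d. $\mathcal{CN}(0,1)$ entries, and put $\Xi=(\Xi'\Xi'^\dagger/n)^{-1/2}\,\Xi'$. Draw independent copies $X_{mj}$ of $T\Xi$, for $m\le M$ and $j\le M'$. Every codeword has $Q_X=Q$ exactly. It therefore meets the power constraint and satisfies $\|H_wX\|^2=\mathcal E$.

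Let $p_b$ and $p_w$ be the output densities induced by $T\Xi$. Since $|\sqrt x-1|\le|x-1|$,

$$\mathbb E\|\Xi-\Xi'\|^2\le n\,\mathbb E\|\Xi'\Xi'^\dagger/n-I\|^2=N_a^2 .$$

By joint convexity, the divergence between the outputs at receiver $u$ for the inputs $T\Xi$ and $T\Xi'$ is at most $\mathbb E\|H_uT(\Xi-\Xi')\|^2$. Hence

$$\mathcal D(p_b\|\varphi_S)=O(1),\qquad \mathcal D(p_w\|\varphi_{I+\Sigma})=O(n^{-1/2}).$$

**3) Decoding error at Bob.** Bob decodes the pair $(m,j)$. Let $\imath=\imath_S-\log(p_b/\varphi_S)(Y_b)$ be the information density. Shannon's random coding bound [12] states that the expected error probability is at most

$$\mathbb P[\imath\le\log(MM')+\gamma]+e^{-\gamma}.$$

By (10), Lemma 3 and the Berry–Esseen theorem, this is at most $1-\Phi(\tau)+O(1/\gamma)$. Since $1-\Phi(\tau)\le\zeta/\sqrt{2\pi}$, it is at most $\zeta/2$ for large $n$.

**4) Output distributions at Willie.** Let $P_m$ be Willie's output density for the input $X_{mj}$ with $j$ uniform. Let $\rho=n^{-1/4}\le1/2$. Apply Jensen's inequality to the codewords that were not sent, and then use $\log(1+x)\le x^\rho/\rho$. This gives

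$$\mathbb E\mathcal D(P_m\|p_w)\le\mathbb E\log\Big(1+\frac{\varphi_I(Z_w)}{M'p_w(Y_w)}\Big)\le\frac{1}{\rho (M')^\rho}\,\mathbb E\Big[\Big(\frac{\varphi_I(Z_w)}{p_w(Y_w)}\Big)^\rho\Big].$$

A Gaussian integral and Jensen's inequality give, respectively,

$$\mathbb E\Big[\Big(\frac{\varphi_I(Z_w)}{\varphi_I(Y_w)}\Big)^{2\rho}\Big]=e^{(2\rho+4\rho^2)\mathcal E},\qquad \mathbb E\Big[\Big(\frac{\varphi_I(Y_w)}{p_w(Y_w)}\Big)^{2\rho}\Big]\le1 .$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\mathcal D(P_m\|p_w)\le\rho^{-1}e^{2\rho^2\mathcal E-\rho\gamma}=o(n^{-1/2}).$$

Because $\mathbb EP_m=p_w$,

$$\mathbb E\mathcal D(P_m\|\varphi_{I+\Sigma})=\mathbb E\mathcal D(P_m\|p_w)+\mathcal D(p_w\|\varphi_{I+\Sigma})=O(n^{-1/2}).$$

By Markov's inequality, some codebook has both error probability at most $\zeta$ and $M^{-1}\sum_m\mathcal D(P_m\|\varphi_{I+\Sigma})=O(n^{-1/2})$. Fix this codebook.

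**5) Encoder and KL constraint.** Given $m$, Alice sends $X_{mj}$ with uniform $j$ with probability $r$. Otherwise she sends $0$. The error probability is at most $1-r+\zeta=\epsilon$.

Put $\tilde P_m=(1-r)\varphi_I+rP_m$ and $\tilde\varphi=(1-r)\varphi_I+r\varphi_{I+\Sigma}$. By convexity,

$$I(\mathsf M;Y_w)\le\frac1M\sum_m\mathcal D(\tilde P_m\|\tilde\varphi)=O(n^{-1/2}).$$

Let $\Sigma'=I-(I+\Sigma)^{-1}$, $\Lambda=\Sigma'/\|\Sigma'\|$ and $\vartheta=\sqrt n\,\|\Sigma'\|=\theta_n+O(n^{-1/2})$. For the corresponding statistic $U$,

$$\log\frac{\varphi_{I+\Sigma}}{\varphi_I}(Y_w)=\operatorname{tr}(Y_w^\dagger\Sigma'Y_w)+n\log\det(I-\Sigma')=\vartheta U-\frac{\vartheta^2}2+O(n^{-1/2}).$$

The remainder is deterministic. Hence $\log(\tilde\varphi/\varphi_I)=f_{r,\vartheta}(U)+O(n^{-1/2})$ uniformly.

Every nonzero codeword has $a(X)=\vartheta+O(n^{-1/2})$, and $a(0)=0$. Lemma 4 now gives, for large $n$,

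$$\begin{aligned}I(\mathsf M;Y_w)+\mathcal D(\mathbb P_{Y_w}\|\mathbb P_{Z_w})&=\frac1M\sum_m\mathcal D(\tilde P_m\|\tilde\varphi)+\mathbb E\log\frac{\tilde\varphi}{\varphi_I}(Y_w)\\&=d(r,\theta_n)+O(n^{-1/2})\le\delta-\zeta/2 .\end{aligned}\tag{17}$$

**6) A deterministic encoder.** Treat the $MM'$ codewords as distinct messages. Add $\lfloor MM'(1-r)/r\rfloor$ further messages, all mapped to $0$. Willie's output has the same form as in step 5, with $r$ increased by $O(1/(MM'))$. The error probability remains at most $\epsilon$, and the slack in (17) preserves the KL constraint. This proves the lower bound for Types I and II.

**7) Type III.** Use $Q=Q_0$ and $M'=1$, and always transmit. Willie then receives only noise. Repeat steps 2 and 3 for Bob, with $C(s')$ replaced by $C_0$ and with a constant $\tau$ satisfying $1-\Phi(\tau)<\epsilon$. This gives a deterministic code with $\log M\ge nC_0-O(\sqrt n)$. ∎

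## Appendix D: Proof of Theorem 3

We keep $s$, $\gamma$ and $\tau$ from Appendix C, with $\alpha=1/2$.

### Converse

**1) A linear penalty.** Let $J=\sqrt s\,W(H_bT_0)^+$. The matrix $(H_bT_0)^+H_bT_0$ is the projection onto the span of the active directions. The matrix $W$ vanishes on the orthogonal complement of that span, because $K$ does. Hence $JH_bT_0=\sqrt s\,W$.

Choose a constant $c_3$ such that $JSJ^\dagger\preceq c_3sI$ for all $S\in S(\mathcal Q)$. Define

$$\ell(Q)=(1-c_3s)\operatorname{tr}\Sigma(Q)-\operatorname{tr}\big[(H_w-JH_b)\,Q\,(H_w-JH_b)^\dagger\big].$$

This functional is $O(s)$ on $\mathcal Q_{Ls}$ for each fixed $L$, as Lemma 2 requires. A maximizer $Q_*=TT^\dagger$ of $F=R_b-\ell$ on $\mathcal Q_s$ therefore has $R_b(Q_*)\ge C(s)-O(s)$. By Lemma 1,

$$H_wT/\sqrt s\to W,\qquad (H_w-JH_b)T/\sqrt s\to0 .$$

Thus $\ell(Q_*)=\Upsilon s+o(s)$, and

$$F(Q_*)\le C(s)-\Upsilon s+o(s).\tag{18}$$

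It remains to prove (11) for this $\ell$.

**2) Correlating the noises.** Each constraint on a code involves only one receiver. We may therefore take the pairs of noise columns $(z_b,z_w)$ to be i.i.d. and jointly circular Gaussian, with $\mathbb E[z_wz_b^\dagger]=J$. This is possible for large $n$, since $J\to0$.

Given $(\mathsf M,X,Y_w)$, the density of $Y_b$ is then $\varphi_{I-J^\dagger J}(Z_b-J^\dagger Z_w)$. For $S\in\mathcal S_n$, define an auxiliary law $\mathbb P^S$. It keeps the law of $(\mathsf M,X,Y_w)$ and draws $Y_b$ from the density $\varphi_S(Y_b-SJ^\dagger Y_w)$. The log-likelihood ratio of the true law to $\mathbb P^S$ is $\imath_S+\xi_S$, where

$$\xi_S=\log\frac{\varphi_{I-J^\dagger J}(Z_b-J^\dagger Z_w)}{\varphi_I(Z_b)}-2\langle Y_w,JY_b\rangle+\|S^{1/2}J^\dagger Y_w\|^2 .$$

Take $S=S[X]$ and condition on $X$. Under the true law, the three terms have means

$$-n\log\det(I-J^\dagger J)=n\|J\|^2+O(1),$$

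$$-2\langle H_wX,JH_bX\rangle-2n\|J\|^2,$$

$$n\|J\|^2+\|JH_bX\|^2+\|S^{1/2}J^\dagger H_wX\|^2+O(1).$$

Their sum is at most $-n\ell(Q_X)+O(1)$.

Given $X$, the variable $\xi_S$ is a sum over columns of independent quadratic polynomials in the noise. For the column with input $x$, the quadratic coefficients are $O(\sqrt s)$ and the linear coefficients are $O(\sqrt s\,\|x\|)$. By the power constraint, the conditional variance is $O(ns)=O(\sqrt n)$. Chebyshev's inequality gives

$$\mathbb P\big[\xi_{S[X]}>-n\ell(Q_X)+2\gamma\big]=O(n^{-3/10}).\tag{19}$$

**3) Using secrecy.** Let $\mathcal G$ be the event that the posterior probability of the transmitted message, given $Y_w$, is at most $e^\gamma/M$. By (10),

$$\mathbb P[\mathcal G^c]\le(\delta_s+1)/\gamma=o(n^{-1/4}).$$

There is no key, so $\mathsf M-Y_w-\hat{\mathsf M}$ is a Markov chain under each $\mathbb P^S$. Hence $\mathbb P^S[\hat{\mathsf M}=\mathsf M,\ \mathcal G]\le e^\gamma/M$. Changing measure separately for each $S$ gives

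$$\mathbb P\big[\hat{\mathsf M}=\mathsf M,\ \mathcal G,\ \imath_{S[X]}+\xi_{S[X]}<\log M-2\gamma\big]\le|\mathcal S_n|e^{-\gamma}.$$

Together with (19), this proves (11). Steps 2 and 3 of the converse in Appendix C now give (16). By (18),

$$\log M_S^*(n)\le nC(s)-\tau\sqrt{nV}-\Upsilon\theta\sqrt n+o(\sqrt n).$$

### Achievability

The code in step 5 of the achievability proof in Appendix C uses no key. Its leakage is $O(n^{-1/2})$, which is at most $\delta_s$ for large $n$. By Lemma 1,

$$\mathcal E=n\|H_wT\|^2=\Upsilon\theta\sqrt n+o(\sqrt n).$$

Its message size is therefore

$$\log M=\log(MM')-\log M'=nC(s)-\tau\sqrt{nV}-\Upsilon\theta\sqrt n+o(\sqrt n).$$

Comparing both bounds with Theorem 1 completes the proof. ∎
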